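\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A short proof of the limits of privacy amplification\\ against non-signalling memory attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hashing turns a partly secret string into an almost secret key when the adversary is classical or quantum. Arnon-Friedman and Ta-Shma showed that it achieves much less against an adversary who obeys only time-ordered non-signalling conditions. Let Alice and Bob share $n$ independent copies of the standard quantum correlations for the chained Bell inequality with $N\geq2$ settings, and put $c=\sin^{2}\frac{\pi}{4N}$. Their theorem says that an adversary who knows the hash function can keep any one-bit hash of Alice's outputs at distance at least $2c/(3n)$ from uniform. We give a short, self-contained proof. The attack adds a single term to the system, and its analysis is one telescoping sum. In the same setting, we then add up such terms under a stopping rule and raise the bound to $c/3$, independently of $n$.
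\end{abstract}

\section{Introduction}

\subsubsection*{Device independent key distribution}

In device independent key distribution, Alice and Bob do not trust their equipment and infer secrecy from the violation of a Bell inequality. Barrett, Hardy and Kent \cite{BHK} showed that this can work even if the adversary, Eve, is restricted by nothing except the impossibility of signalling. The noise-tolerant protocols of \cite{HRW10,Masanes} are secure against such an adversary, but they need a separate, isolated device for each measurement. One device per party suffices for the protocol of \cite{BCK}, at the cost of noise tolerance.

A device that is used repeatedly may remember its past. Within each laboratory one can then assume only that later rounds do not signal to earlier ones. Together with the absence of signalling between the laboratories, these are the \emph{time-ordered} non-signalling conditions.

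\subsubsection*{Privacy amplification}

In privacy amplification (PA), Alice applies a public hash function to her $n$ outputs, hoping that the result approaches a perfect secret as $n$ grows. H\"anggi, Renner and Wolf \cite{HRW13} proved that this fails for noisy Popescu--Rohrlich boxes if signalling inside a laboratory is unrestricted, and \cite{AHT} extended their result to further constraints. The time-ordered case was treated by Arnon-Friedman and Ta-Shma \cite{AT}. For the chained Bell correlations with $N$ settings, they showed that Eve can keep every one-bit hash at distance at least $2c/(3n)$ from uniform, where $c=\sin^{2}\frac{\pi}{4N}$.

Their proof separates almost balanced hash functions from the others. For the former it finds a pivotal index along every output string, and biases the round with that index. The attacked round thus varies with the string. Non-signalling is checked by a case analysis on Alice's side and by three lemmas from \cite{AHT} on Bob's side. Salwey and Wolf \cite{SW}, with details in \cite{Salwey}, recast this strategy as a ``prefix-code attack'' within a larger family of attacks. A constant bias was obtained for the XOR in \cite{AT} and for majority in \cite{SW}. The case of a general function was left open in both papers, and time-ordered PA appears again among the open questions of \cite{RLW}.

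We reprove the theorem of \cite{AT}, for the same system and with a slightly better constant (Theorem~\ref{thm:main}). Eve attacks one \emph{fixed} round, with a strength proportional to the influence of that round on the hash. No pivotal index is needed, and balanced and unbalanced functions are treated together. The attack changes a single factor of a product, so the non-signalling conditions can be read off directly.

A separate short argument improves the bound for this system to $c/3$, for every $n$ and every one-bit hash function (Theorem~\ref{thm:constant}). For fixed $N$, this answers negatively the question of \cite{AT} whether hashing can achieve linear PA. We know of no earlier bound in this model that holds for all functions and does not decay with $n$.

Several ingredients come from earlier work. The way of biasing one box, and the influence of a bit given its prefix, are from \cite{AT}. For Theorem~\ref{thm:constant} we split each box into white noise and a remainder and attack the noisy rounds, as Salwey and Wolf do; our Lemma~\ref{lem:odd} is a linear counterpart of their Theorem~III.3. The stopped sum in that proof is a martingale transform in the sense of Burkholder \cite{Burkholder}. Biasing a function through a random subset of its input bits also has a classical precedent in \cite{ACMPS}, where the biased distributions need not average to the honest one. Our proofs do not rely on any result from these papers.

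\section{Preliminaries}

\subsubsection*{Chained Bell inequalities}

We write bits as signs $\pm1$. A \emph{box} is a conditional distribution of two output bits, one for Alice and one for Bob, given their two inputs. It is \emph{unbiased} if summing it over either output gives $\frac12$, whatever the other output and the inputs are.

Fix $N\geq2$. Alice's input is $u\in\{0,2,\dots,2N-2\}$ and Bob's is $v\in\{1,3,\dots,2N-1\}$. The chained Bell inequality \cite{BC} for local boxes is
\[
I_{N}=\Pr[X=Y\mid 0,2N-1]+\sum_{|u-v|=1}\Pr[X\neq Y\mid u,v]\geq1 .
\]
The measurements on a maximally entangled pair used in \cite{AT} produce the unbiased box
\[
B(x,y|u,v)=\frac14\Bigl(1+xy\cos\frac{\pi(u-v)}{2N}\Bigr).
\]
Its Bell value is $I_{N}^{\star}=2Nc$, where $c=\sin^{2}\frac{\pi}{4N}\leq\sin^{2}\frac{\pi}{8}<\frac16$. Since $1\leq|u-v|\leq2N-1$, every entry satisfies
\begin{equation}\label{eq:floor}
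B(x,y|u,v)\geq\frac14\Bigl(1-\cos\frac{\pi}{2N}\Bigr)=\frac c2 .
\end{equation}

\subsubsection*{Non-signalling systems}

From now on $x,y,u,v$ are strings of length $n$. A \emph{system} is a conditional distribution of $x,y$ given $u,v$. It is convenient to state the conditions of \cite{AT} for arbitrary real functions.

\begin{defn}[Time-ordered non-signalling]\label{def:tons}
A real function $Q(x,y|u,v)$ is time-ordered non-signalling if, for every $k\in\{1,\dots,n\}$, the sum $\sum_{x_{k},\dots,x_{n}}Q$ does not depend on $u_{k},\dots,u_{n}$, and the sum $\sum_{y_{k},\dots,y_{n}}Q$ does not depend on $v_{k},\dots,v_{n}$.
\end{defn}

Linear combinations preserve these conditions. The system shared by Alice and Bob is
\begin{equation}\label{eq:P}
P=\prod_{j=1}^{n}B_{j},\qquad B_{j}=B(x_{j},y_{j}|u_{j},v_{j}).
\end{equation}

\subsubsection*{Non-signalling adversaries}

We use the model of \cite{HRW13,AT}. Alice's key is $f(X)$ for a function $f:\{\pm1\}^{n}\to\{\pm1\}$. Eve picks her strategy once $f$ is public, so any public seed counts as part of $f$.

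\begin{defn}[Partition]
A strategy $w$ is a partition $P=\sum_{z}p^{z}P^{z}$, where $(p^{z})$ is a probability distribution and each $P^{z}$ is a time-ordered non-signalling system. Eve's outcome $Z$ is the label $z$.
\end{defn}

\begin{defn}[Distance from uniform]
For given inputs, $d(f(X)|Z(w))$ is the variational distance between $(f(X),Z)$ and the pair formed by an independent uniform bit and $Z$. That is,
\[
d(f(X)|Z(w))=\sum_{z}p^{z}\,\Bigl|\Pr_{P^{z}}[f(X)=1]-\tfrac12\Bigr| .
\]
\end{defn}

We abbreviate this quantity to $d$. Let $\E$ denote the average over a uniform $x$, and put $\mu=\E[f]$. Our partitions have two equally likely parts, $z=\pm1$, in which Alice's output has distribution $2^{-n}(1+zg(x))$ for some function $g$, whatever the inputs. The mean of $f$ in part $z$ is then $\mu+z\E[fg]$, so
\begin{equation}\label{eq:d}
d=\tfrac14\bigl|\mu+\E[fg]\bigr|+\tfrac14\bigl|\mu-\E[fg]\bigr|=\tfrac12\max\bigl\{|\mu|,\,|\E[fg]|\bigr\}.
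\end{equation}

\section{Main result}

Eve will add a term to $P$ in one part of her partition and subtract it in the other. The following lemma describes the terms she may use. Its proof takes a few lines and is given in Appendix~\ref{app:lemma}.

\begin{lem}\label{lem:odd}
Let $C_{j}=C_{j}(x_{j},y_{j}|u_{j},v_{j})$, for $j=1,\dots,n$, be unbiased boxes. Let $h$ be a real function of $x_{1},\dots,x_{i}$ that is odd in $x_{i}$. Then $\prod_{j}C_{j}$ and $h\prod_{j\neq i}C_{j}$ are both time-ordered non-signalling, and the latter sums to zero over $x$.
\end{lem}

To choose the term, reveal the bits of a uniform $x$ one at a time and follow the expected value of $f$. Put
\[
M_{i}=\E[f\mid x_{1},\dots,x_{i}],\qquad
D_{i}=M_{i}-M_{i-1}=\frac{M_{i}(x_{1},\dots,x_{i-1},x_{i})-M_{i}(x_{1},\dots,x_{i-1},-x_{i})}{2}.
\]
Thus $D_{i}$ depends only on $x_{1},\dots,x_{i}$, is odd in $x_{i}$, and satisfies $|D_{i}|\leq1$. Since $M_{0}=\mu$ and $M_{n}=f$,
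\begin{equation}\label{eq:telescope}
f=\mu+D_{1}+\dots+D_{n}.
\end{equation}
Eve uses the $D_{i}$ that is best correlated with $f$. This gives the main theorem of \cite{AT}.

\begin{thm}\label{thm:main}
Let $N\geq2$, $n\geq1$ and $c=I_{N}^{\star}/(2N)$. The system $P$ of Equation~\eqref{eq:P} is time-ordered non-signalling, and for every $f:\{\pm1\}^{n}\to\{\pm1\}$ there is a strategy $w$ such that, for all inputs,
\[
d(f(X)|Z(w))\geq\frac{c}{n+2c}\geq c\cdot\frac{2}{3n}.
\]
\end{thm}

\begin{proof}
Choose $i$ to maximise $\E[fD_{i}]$, and for $z=\pm1$ let
\[
P^{z}=\Bigl(B_{i}+z\,\frac c2\,D_{i}\Bigr)\prod_{j\neq i}B_{j}=P+z\,\frac c2\,D_{i}\prod_{j\neq i}B_{j}.
\]
By Lemma~\ref{lem:odd}, $P$ and both $P^{z}$ are time-ordered non-signalling, and the $P^{z}$ are normalised. They are non-negative by \eqref{eq:floor}, and their average is $P$. Hence they form a partition with weights $\frac12$.

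Summing $P^{z}$ over $y$ gives $2^{-n}(1+2zcD_{i})$. So \eqref{eq:d} yields $\mu^{2}\leq|\mu|\leq2d$ and $\E[fD_{i}]\leq d/c$. Multiplying \eqref{eq:telescope} by $f$ and averaging, we get
\[
1=\E[f^{2}]=\mu^{2}+\sum_{j=1}^{n}\E[fD_{j}]\leq2d+\frac{nd}{c}.
\]
This is the first inequality. The second holds because $2c\leq n/2$.
\end{proof}

Eve's outcome is itself a guess of the key: it is correct with probability $\frac12+c\,\E[fD_{i}]\geq\frac12+c(1-\mu^{2})/n$. For the almost balanced functions of \cite{AT}, those with $|\mu|\leq\frac13$, this is at least $\frac12+\frac{8c}{9n}$.

The factor $1/n$ arises because only one term of \eqref{eq:telescope} is used. By \eqref{eq:floor}, each round can be regarded as white noise with probability $2c$. Eve can add up the $D_{i}$ of all the noisy rounds, provided that she stops before a probability becomes negative. Appendix~\ref{app:constant} shows that stopping costs only a constant factor, which gives the following.

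\begin{thm}\label{thm:constant}
Let $N$, $n$, $c$ and $P$ be as in Theorem~\ref{thm:main}. For every $f:\{\pm1\}^{n}\to\{\pm1\}$ there is a strategy $w$ such that, for all inputs,
\[
d(f(X)|Z(w))\geq\frac{c}{2+6c}>\frac c3 .
\]
\end{thm}

\subsubsection*{Concluding remarks and open questions}

The bounds $c/(n+2c)$ and $c/(2+6c)$ use only that $B$ is unbiased and has all entries at least $c/2$, with $0<c<\frac12$. They therefore hold for independent copies of any such box. They also hold for longer keys, since discarding all but one key bit cannot increase the distance from uniform.

For fixed $N$, no public hash of Alice's outputs from $P$ has a distance from uniform that tends to zero with $n$. This does not exclude protocols in which $N$ grows, because $c$ then tends to zero. Our argument also says nothing about boxes with vanishing entries. It would be interesting to know which of those boxes permit time-ordered PA, and what the best constant in Theorem~\ref{thm:constant} is.

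\appendix

\section{Proof of Lemma \ref{lem:odd}}\label{app:lemma}

\begin{proof}
The inputs $u_{j},v_{j}$ occur only in $C_{j}$, and summing $C_{j}$ over either output replaces it by $\frac12$. This proves the claim for $\prod_{j}C_{j}$. The same reasoning applies to $h\prod_{j\neq i}C_{j}$ whenever $h$ involves none of the summed variables. That covers all of Bob's sums, and Alice's sums with $k>i$. Alice's sums with $k\leq i$ are zero, because they include a sum over $x_{i}$, which occurs only in the odd function $h$.
\end{proof}

\section{Proof of Theorem \ref{thm:constant}}\label{app:constant}

\begin{proof}
\emph{The strategy.} By \eqref{eq:floor}, $\widetilde{B}=(B-\frac c2)/(1-2c)$ is an unbiased box, and
\[
B=2c\cdot\tfrac14+(1-2c)\widetilde{B}.
\]
Let $s_{1},\dots,s_{n}\in\{0,1\}$ be independent, with $\Pr[s_{j}=1]=2c$. Let $P_{s}$ be the product system whose $j$th box is the constant box $\frac14$ if $s_{j}=1$, and $\widetilde{B}$ otherwise. Then $P=\sum_{s}\Pr[s]\,P_{s}$.

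Define functions of $x$ and $s$ by $G_{0}=0$ and
\[
r_{i}=\begin{cases}1&\text{if }|G_{i-1}|<1,\\0&\text{otherwise,}\end{cases}
\qquad G_{i}=G_{i-1}+s_{i}r_{i}D_{i},
\]
and put $G=G_{n}$. The indicator $r_{i}$ depends only on the coordinates of $x$ and $s$ before $i$. The sum moves by at most $1$ in each step and freezes once its absolute value is at least $1$, so $|G|\leq2$. For $z=\pm1$ let
\[
P^{z}=\sum_{s}\Pr[s]\,\Bigl(1+\frac{zG}{2}\Bigr)P_{s}
=P+\frac z2\sum_{s}\Pr[s]\sum_{i:\,s_{i}=1}r_{i}D_{i}P_{s}.
\]
These two functions are non-negative and average to $P$. When $s_{i}=1$, the $i$th factor of $P_{s}$ is $\frac14$, so Lemma~\ref{lem:odd} applies to $r_{i}D_{i}P_{s}$ with $h=r_{i}D_{i}/4$. Hence both $P^{z}$ are normalised and time-ordered non-signalling, and they form a partition with weights $\frac12$.

From here on $\E$ also averages over $s$, independently of $x$. Alice's output is uniform in every $P_{s}$, so \eqref{eq:d} applies with $g=\frac12\sum_{s}\Pr[s]\,G$. It gives
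\begin{equation}\label{eq:bounds}
\mu^{2}\leq2d,\qquad\E[fG]\leq4d.
\end{equation}

\emph{The bias.} Put $H=\sum_{i}r_{i}D_{i}$. For fixed $s$, the product of $D_{j}$ with any function of $x_{1},\dots,x_{j-1}$ is odd in $x_{j}$, so it has mean zero. Thus $\E[G]=\E[H]=0$, and all cross terms vanish when we expand $\E[G^{2}]$, $\E[H^{2}]$ and, using \eqref{eq:telescope}, $\E[fG]$. Since $s_{i}$ is independent of $r_{i}D_{i}^{2}$,
\begin{equation}\label{eq:moments}
\E[fG]=\E[G^{2}]=\sum_{i}\E[s_{i}r_{i}D_{i}^{2}]=2c\sum_{i}\E[r_{i}D_{i}^{2}]=2c\,\E[H^{2}].
\end{equation}
If some $r_{i}$ is $0$, then $|G|\geq1$. Otherwise $\mu+H=f=\pm1$ by \eqref{eq:telescope}. In both cases $1\leq G^{2}+(\mu+H)^{2}$. Averaging this inequality and using \eqref{eq:moments} and \eqref{eq:bounds}, we obtain
\[
1\leq\mu^{2}+\Bigl(1+\frac1{2c}\Bigr)\E[fG]\leq\Bigl(6+\frac2c\Bigr)d .
\]
Therefore $d\geq c/(2+6c)$, which exceeds $c/3$ because $c<\frac16$.
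\end{proof}

\end{document}
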